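# Nearly matching optimal scenario grouping by random sampling in chance-constrained packing and covering programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping scenarios yields bounds for chance-constrained programs, but finding the best groups is NP-hard. We show that uniformly random groups nearly match the best ones for mixed-integer packing and covering programs. The programs have $d$ variables, risk level $\epsilon$, equally likely scenarios with at most $m$ rows each, and arbitrary nonnegative coefficients. Covering variables have no upper bounds. Our main result bounds the probability that a random group misses, by a factor $1+\delta$, a value certified by many disjoint groups. The bound has the best possible exponential rate, and its complexity term is logarithmic in $d$.

For fixed $m$, $\delta$ and $\zeta>0$, it follows that quasi-polynomially many overlapping random groups give, with any fixed confidence, a valid bound within $1+\delta$ of the optimal-grouping bound at risk level $(1+\zeta)\epsilon$. A single random partition does the same when $1+\zeta$ is replaced by $O(\log d\,\log(1/\epsilon))$. For $\delta<1/4$, this order is tight for uniformly random partitions.

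**Key words:** chance-constrained programming; quantile bounds; scenario grouping; packing and covering; random sampling; sample compression

## 1 Introduction

This paper concerns programs with $K$ equally likely scenarios, of which at most $K'\ge1$ may be violated:

$$v^*:=\operatorname{opt}\Big\{c^\top x:\ x\in\mathcal X\subseteq\mathbb R^d,\ \ \sum_{k=1}^K\mathbb I(x\notin\mathcal F_k)\le K'\Big\}.\tag{1}$$

Here "opt" is a maximum or a minimum, and $\epsilon:=K'/K$ is the risk level. Among any $K'+1$ disjoint groups of scenarios, an optimal solution satisfies at least one group in full. The weakest of the corresponding subproblem values is therefore a valid bound on $v^*$ [Ahmed et al., 2017].

Deng et al. [2021] proposed choosing the groups to make this bound as tight as possible. They formulated the choice as a bilevel program and proved it NP-hard when groups may have three or more scenarios. In their experiments, optimized groups gave much tighter bounds than heuristic ones but took much longer to find. This raises two questions. How much can optimizing the groups gain? Can their bound be obtained without finding them?

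We address both questions for mixed-integer packing and covering programs with at most $m$ rows per scenario. Suppose that $T$ disjoint groups each certify a value $\alpha$. Draw a random group by sampling each scenario at rate $\lambda$, and let $P=\lambda K\ge1$. Theorem 1 states that

$$\mathbb P\{\text{the random group misses }\alpha\text{ by more than a factor }1+\delta\}\le e^{\Lambda-\lambda T},\qquad \Lambda=O\!\Big(\frac{m}{\delta^3}\log(2d)\log\frac{2mP}{\delta}\Big).\tag{2}$$

A single solution that violates exactly $T$ scenarios survives the sample with probability $e^{-\lambda T}$. Thus (2) is the estimate that a union bound would give if the program had only $e^\Lambda$ solutions. It does not depend on the coefficients, the integrality gap, or the sizes of the $T$ groups.

For fixed $m$, accuracy and confidence, we obtain the following.

- **An approximation scheme (Theorem 2).** Solving $\exp(O(\log d\,\log(\epsilon^{-1}\log d)))$ overlapping random group subproblems gives a valid bound within $1+\delta$ of the optimal-grouping bound at risk level $(1+\zeta)\epsilon$. No grouping is ever optimized.
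- **A guarantee for random partitions (Theorem 3).** One uniformly random partition comes within $1+\delta$ of the optimal-grouping bound at risk level $O(\log d\,\log(1/\epsilon))\,\epsilon$.
- **A matching lower bound (Theorem 4).** For $\delta<1/4$, the product of two logarithms is necessary in (2) and for uniformly random partitions, even with $m=1$.

The packing class includes multi-dimensional 0-1 knapsack with nonnegative weights, the application on which Deng et al. [2021] test scenario decomposition. The covering class excludes upper bounds on variables. It includes set covering, where such bounds are redundant, but not their portfolio model, which has a budget equation. Our benchmark is the optimal-grouping bound, which may itself be far from $v^*$. The constants are too large for the guarantees to explain small computational instances.

Section 2 fixes notation and discusses earlier work. Section 3 proves (2), and Section 4 derives the two algorithms. Section 5 gives lower bounds, and Section 6 concludes.

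## 2 Preliminaries and Literature on Scenario Grouping

### 2.1 Group subproblems and quantile bounds

Let $I$ index the integer variables and put $\mathbb L:=\{x\in\mathbb R^d_+:x_j\in\mathbb Z\text{ for }j\in I\}$. We assume that $c>0$, that $\mathcal X\subseteq\mathbb L$ is closed, and that (1) is feasible with $v^*>0$. Scenario $k$ has data $A_k\ge0$ and $r_k\ge0$ with at most $m$ rows. There are two problem classes.

- **Packing.** We maximize, and $\mathcal F_k=\{x:A_kx\le r_k\}$. The set $\mathcal X$ is bounded and closed under decreasing coordinates within $\mathbb L$.
- **Covering.** We minimize, and $\mathcal F_k=\{x:A_kx\ge r_k\}$. The set $\mathcal X$ is closed under increasing coordinates within $\mathbb L$.

Apart from these conditions, $\mathcal X$ is arbitrary. For a possibly empty group $G\subseteq\{1,\dots,K\}$, define

$$\phi(G):=\operatorname{opt}\{c^\top x:x\in\mathcal X,\ x\in\mathcal F_k\ \forall k\in G\}.$$

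We say that $G$ *certifies* $\alpha$ if $\phi(G)\le\alpha$ in the packing case, or $\phi(G)\ge\alpha$ in the covering case. Write $\alpha_\delta:=(1+\delta)\alpha$ for packing and $\alpha_\delta:=\alpha/(1+\delta)$ for covering.

Let $v_T$ be the tightest value certified by each of $T$ pairwise disjoint groups, over all choices of the groups. The *optimal-grouping bound* at risk level $\epsilon'$ is $v_{\lfloor\epsilon'K\rfloor+1}$. It places no limit on group size, so it is at least as tight as any bound from the bilevel program of Deng et al. [2021].

The *random group* $R_\lambda$ contains an independent $\mathrm{Poisson}(\lambda)$ number of copies of each scenario. Its expected size is $P=\lambda K$. Repeated copies do not affect $\phi$.

### 2.2 Literature on grouping and sampling

Quantile bounds and grouped relaxations appear in Song et al. [2014] and Ahmed et al. [2017]. Ryan et al. [2016] optimize groups for expectation objectives, and Roland et al. [2023] refine partitions adaptively. We know of no earlier guarantee that compares a grouping rule with the optimal grouping for integer packing programs.

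Bounding (1) by many independent random subproblems is an idea of Nemirovski and Shapiro [2006]; see also Luedtke and Ahmed [2008]. Algorithm 1 below is of this type, and what is new is its guarantee. The classical sampling estimates have $\ln|\mathcal X|$, or a term linear in $d$, in place of $\Lambda$ [Luedtke and Ahmed, 2008, Campi and Garatti, 2008]. They control every solution with many violations, which is a stronger conclusion. However, they call for a number of subproblems exponential in $d$ when the risk level may change only by a constant factor.

The closest combinatorial results concern disjoint dominating sets [Feige et al., 2002] and disjoint bases of a polymatroid [Călinescu et al., 2009]. In both settings, random coloring loses a logarithmic factor. Those arguments use submodularity, which $\phi$ lacks in general. Gupta et al. [2021, 2023] use an entropy potential to analyze covering integer programs in random-order and sample-based models, with a logarithmic loss in expected cost. Charging unsampled constraints their repair cost is familiar from boosted sampling [Gupta et al., 2004].

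Our proof uses the Winnow update of Littlestone [1988], sample compression [Littlestone and Warmuth, 1986], and the usual second-sample argument. Zhang [2002] used such updates to count linear classifiers at a fixed margin. We run one update process through all scales of repair cost and charge every scale to the same potential. This handles unbounded coefficients and integrality without an additional logarithm.

## 3 A Sampling Theorem for Group Subproblems

Fix $\alpha>0$ and $0<\delta\le1$. Call $x\in\mathbb L$ a *candidate* if $c^\top x\ge\alpha_\delta$ (packing) or $c^\top x\le\alpha_\delta$ (covering). A group $G$ *blocks* $x$ if the following holds:

- packing: every $z\in\mathbb L$ with $z\le x$ that satisfies $G$ has $c^\top z\le\alpha$;
- covering: every $z\in\mathbb L$ with $z\ge x$ that satisfies $G$ has $c^\top z\ge\alpha$.

A group that certifies $\alpha$ blocks every $x\in\mathcal X$. Define

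$$\Lambda(P):=C_0\ln\frac{8mP}{\delta},\qquad C_0:=10^5\,m\,\delta^{-3}\ln(4d).$$

**Theorem 1** *Consider a packing or covering program as in Section 2.1, and let $P=\lambda K\ge1$. The probability that some candidate satisfies $R_\lambda$ and is blocked by $T$ pairwise disjoint groups is at most*

$$\exp(\Lambda(P)-\lambda T).$$

*The groups may depend on the candidate. In particular, if $T$ disjoint groups certify $\alpha$, then $R_\lambda$ certifies $\alpha_\delta$ except with this probability.*

Section 3.1 assigns to each scenario a weight that measures its repair cost. Sections 3.2 and 3.3 show that short descriptions identify enough violated scenarios to account for this weight. Section 3.4 takes a union bound over the descriptions.

### 3.1 Repair costs

Put $\gamma:=\delta/8$ and scale $c$ so that $\alpha_\delta=1$. An integer coordinate $x_j$ is viewed as $x_j$ separate *units*.

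In the packing case, replace $c_j$ by $\min\{c_j,1\}$ for $j\in I$. Candidates remain candidates, and blocking is preserved. By removing units and, if necessary, scaling continuous coordinates, any candidate can be decreased until $1\le c^\top x\le2$. The smaller vector still satisfies $R_\lambda$ and is blocked by the same groups.

It therefore suffices to consider *normalized* vectors $x\in\mathbb L$. These have $1\le c^\top x\le2$ for packing and $c^\top x\le1$ for covering. For such $x$, write $q_j:=c_jx_j$, so that $\sum_jq_j\le2$.

Define a random perturbation $\tilde x\in\mathbb L$ as follows.

- Packing: delete each unit independently with probability $2\gamma$, and multiply continuous coordinates by $1-2\gamma$.
- Covering: duplicate each unit independently with probability $4\gamma$, and multiply continuous coordinates by $1+4\gamma$.

The *repair cost* of a row is the least $c^\top u$, over $u\in\mathbb L$, for which $\tilde x-u\ge0$ (packing) or $\tilde x+u$ (covering) satisfies the row. We truncate this cost at 2, which matters only for covering. Let $f_i(x)$ be the expected repair cost of row $i$, and set

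$$w_k(x):=\min\Big\{1,\ \frac1{2\gamma}\sum_{i\text{ a row of scenario }k}f_i(x)\Big\}.$$

**Lemma 1** *If $G$ blocks a normalized vector $x$, then $\sum_{k\in G}w_k(x)\ge1$.*

*Proof:* It suffices to show that the values $f_i(x)$ over the rows of $G$ sum to at least $2\gamma$.

For packing, subtract from $\tilde x$ the coordinatewise maximum of the optimal repairs. The result satisfies $G$, so the repair costs sum to at least $c^\top\tilde x-\alpha$. Now $\mathbb E\,c^\top\tilde x\ge1-2\gamma$ and $\alpha=1/(1+\delta)\le1-4\gamma$.

For covering, add all the optimal repairs to $\tilde x$. The repair costs then sum to at least $\alpha-c^\top\tilde x$. This also holds if some cost was truncated, because $\alpha\le2$. Now $\alpha=1+8\gamma$ and $\mathbb E\,c^\top\tilde x\le1+4\gamma$. □

### 3.2 A linear test for each row

Fix a scale $\eta>0$ and a number $L\ge2$. Variable $j$ is *heavy* if $j\in I$ and $c_j>\eta/L$, and *light* otherwise. Let $x^H$ be $x$ with its light coordinates set to zero. Call row $i$ *cheap* if

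$$f_i(x)\le2\eta+2e^{-\gamma^2L/2}.$$

**Lemma 2** *Let $x$ be normalized. From a row, $\eta$, $L$ and $x^H$ alone, one can either declare correctly that $x$ violates the row, or declare correctly that the row is cheap, or construct a test vector $g\in[0,1]^d$ with the following properties.*

- *Packing: $g^\top q>\eta$ implies that $x$ violates the row, and $g^\top q<(1+\gamma)\eta$ implies that the row is cheap.*
- *Covering: $g^\top q<(1+\gamma)\eta$ implies that $x$ violates the row, and $g^\top q>\eta$ implies that the row is cheap.*

*Proof:* Let the row have coefficients $a$ and right-hand side $r$, and put $b:=r-a^\top x^H$.

(i) Packing. If $b<0$, declare the row violated. Otherwise, set $g_j=0$ if $j$ is heavy or $a_j=0$. For all other $j$, set

$$g_j=\min\Big\{1,\frac{\eta a_j}{bc_j}\Big\},$$

which is read as 1 when $b=0$. If $x$ satisfies the row, its light coordinates contribute load at most $b$, and hence $g^\top q\le\eta$.

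Now suppose that $g^\top q<(1+\gamma)\eta$. Removing from $\tilde x$ all coordinates with $g_j=1$ costs at most $g^\top q<2\eta$. When $b=0$, this repairs the row.

When $b>0$, let $J$ be the set of light variables with $g_j<1$. For $j\in J$ we have $a_j=bc_jg_j/\eta$. Hence $\sum_{j\in J}a_jx_j<(1+\gamma)b$, and each integer variable in $J$ has $a_j\le b/L$. The load $Y=\sum_{j\in J}a_j\tilde x_j$ therefore has mean at most $(1-\gamma)b$ and variance at most $(1-\gamma)b^2/L$. Bernstein's inequality gives

$$\mathbb P\{Y>b\}\le\exp\Big(-\frac{\gamma^2L}{2(1-\gamma)+2\gamma/3}\Big)\le e^{-\gamma^2L/2}.$$

If $Y\le b$, the removal repairs the row. Otherwise the repair cost is at most 2. Thus the row is cheap.

(ii) Covering. If $b\le0$, declare the row cheap. Otherwise put $b':=b/(1+\gamma)$. Suppose that some light $j$ has $\eta a_j\ge b'c_j$. Adding $b/a_j$ to that variable, rounded up if $j\in I$, repairs the row at cost at most $(1+\gamma)\eta+\eta/L\le2\eta$. We again declare the row cheap.

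In the remaining case, set $g_j=\eta a_j/(b'c_j)<1$ for light $j$ and $g_j=0$ for heavy $j$. The light coordinates of $x$ contribute load $(b'/\eta)\,g^\top q$. Hence $x$ violates the row exactly when $g^\top q<(1+\gamma)\eta$.

If $g^\top q>\eta$, the shortfall is less than $\gamma b'$. The light load $Y$ added by the perturbation has mean $\mu>4\gamma b'$. It is a nonnegative constant plus a sum of independent variables in $[0,b'/L]$. The Chernoff bound gives

$$\mathbb P\{Y\le\mu/4\}\le\exp\Big(-\frac{9\mu L}{32b'}\Big)\le e^{-\gamma^2L/2}.$$

Outside this event $\tilde x$ satisfies the row, so the row is cheap. □

### 3.3 Short records of violated scenarios

The next lemma is the core of the proof.

**Lemma 3** *Let $W$ be a list of at most $n$ scenarios, where $n\ge1$ and repetitions are allowed. There is a countable family of records $\omega$, each with a length $\ell(\omega)$ and a sublist $B(\omega)$ of $W$, such that $\sum_\omega e^{-\ell(\omega)}\le1$ and the following holds. For every normalized $x$ there are records $\omega_0,\omega_1,\dots$ for which $x$ violates every scenario in every $B(\omega_h)$, and*

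$$\sum_{h\ge0}2^{-h-1}|B(\omega_h)|\ge\sum_{k\in W}w_k(x)-1,\tag{3}$$

$$\sum_{h\ge0}2^{-h-1}\ell(\omega_h)\le\Lambda_0(n):=90\,m\gamma^{-3}\ln(4d)\ln(mn/\gamma).\tag{4}$$

*Proof:* Put

$$\eta_h:=2^{-h}\frac{\gamma}{2m},\qquad L:=2\gamma^{-2}\ln(mn/\gamma),\qquad\theta:=\gamma/5.$$

The proof has five parts.

(i) Construction. Given $x$, we maintain an estimate $y$ of $q$, starting from $y_j=2/d$. Stage $h=0,1,\dots$ first reveals the units of $x$ that are heavy at scale $\eta_h$ and have not yet been revealed. This determines the outcome of Lemma 2 for every row of $W$.

Call a test vector $g$ *high* if $g^\top y\ge(1+\gamma/2)\eta_h$, and *low* otherwise. As long as some row allows it, perform one of the following updates:

- if $g$ is low and $g^\top q\ge(1+\gamma)\eta_h$, replace each $y_j$ by $y_je^{\theta g_j}$;
- if $g$ is high and $g^\top q\le\eta_h$, replace each $y_j$ by $y_je^{-\theta g_j}$.

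When no update is possible, *flag* every row that was declared violated. Also flag every row whose test vector is high (packing) or low (covering). By Lemma 2, $x$ violates all flagged rows, and all other rows are cheap at scale $\eta_h$. The next stage continues from the current $y$.

(ii) Number of updates. Consider the potential

$$\Phi:=\sum_j\Big(q_j\ln\frac{q_j}{y_j}-q_j+y_j\Big)\ge0.$$

Initially $q_j/y_j\le d$, so $\Phi\le2\ln d+2\le2\ln(4d)$. For $0\le s\le1$, we have $e^{\theta s}-1\le\theta(1+\theta)s$ and $1-e^{-\theta s}\ge\theta(1-\theta/2)s$. The two kinds of update therefore decrease $\Phi$ by at least

$$\theta\eta_h\big[1+\gamma-(1+\theta)(1+\gamma/2)\big]\quad\text{and}\quad\theta\eta_h\big[(1-\theta/2)(1+\gamma/2)-1\big],$$

respectively. Both quantities are at least $\gamma^2\eta_h/20$. Hence every stage terminates. If stage $h$ makes $u_h$ updates, then $\sum_h\eta_hu_h\le40\gamma^{-2}\ln(4d)$, that is,

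$$\sum_{h\ge0}2^{-h}u_h\le80\,m\gamma^{-3}\ln(4d).\tag{5}$$

(iii) Records. The record $\omega_h$ is a word describing stages $0,\dots,h$. It contains one letter for each revealed unit, naming its variable, and one letter for each update, naming its row and sign. Stages are divided by a separator, and the word ends with a terminator.

Give a unit letter length $\ln(4d)$, an update letter length $\ln(8mn)$, and each of the other two letters length $\ln4$. Let $\ell$ be the total length. The values $e^{-\text{length}}$ over the alphabet sum to at most 1, and no record is a prefix of another. Kraft's inequality gives $\sum_\omega e^{-\ell(\omega)}\le1$.

From the word, one can reconstruct $x^H$, the test vectors, $y$ and the flags at each of these stages, without knowing $x$. We may thus define $B(\omega_h)$ as the list of scenarios having a row flagged in one of the stages $0,\dots,h$.

(iv) Proof of (3). Suppose that scenario $k$ is first flagged in stage $h\ge1$. All its rows were cheap at scale $\eta_{h-1}=2\eta_h$, so

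$$w_k(x)\le\frac m{2\gamma}\Big(4\eta_h+\frac{2\gamma}{mn}\Big)=2^{-h}+\frac1n.$$

This bound is trivial for $h=0$. A scenario that is never flagged has $w_k(x)\le1/n$. A scenario first flagged in stage $h$ contributes exactly $2^{-h}$ to the left side of (3). Summing over $W$ proves (3).

(v) Proof of (4). A letter written in stage $h$ contributes $2^{-h}$ times its length to the left side of (4). A unit of variable $j$ is revealed in a stage with $2^{-h}<2mLc_j/\gamma$. Since $c^\top x\le2$, all unit letters together contribute at most

$$\frac{4mL}{\gamma}\ln(4d)=8\,m\gamma^{-3}\ln(4d)\ln(mn/\gamma).$$

By (5) and $\gamma\le1/8$, the update letters contribute at most $80\,m\gamma^{-3}\ln(4d)\ln(mn/\gamma)$. Separators and terminators contribute $\sum_h2^{-h-1}(h+1)\ln4=2\ln4$. Adding the three terms proves (4). □

### 3.4 Proof of Theorem 1

The empty group blocks no candidate, so we may assume $T\le K$. In particular, $\lambda T\le P$.

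Write $R=R_\lambda$, and draw an independent random group $R'$ at rate $\lambda P$. Let $W$ list all copies in $R$ and $R'$. Conditional on $W$, each copy belongs to $R$ independently with probability $\rho:=1/(1+P)$. Put

$$n:=8P^2,\qquad S:=\lambda PT-2P.$$

Let $E$ be the event in the theorem. Let $E'$ be the event that $|W|\le n$ and that some normalized $x$ satisfies $R$ and has $\sum_{k\in W}w_k(x)\ge S$.

(i) Bounding $E'$. Condition on $W$ with $|W|\le n$, and take the records from Lemma 3. Suppose that $x$ witnesses $E'$. The numbers $2^{-h-1}$ sum to 1, so (3) and (4) give a record $\omega$ of $x$ with

$$\rho|B(\omega)|-\ell(\omega)\ge\rho(S-1)-\Lambda_0(n).\tag{6}$$

No copy in $B(\omega)$ belongs to $R$, because $x$ violates all of them. For a fixed record, this has probability at most $e^{-\rho|B(\omega)|}$. Summing over the records that satisfy (6) yields

$$\mathbb P(E')\le e^{\Lambda_0(n)-\rho(S-1)}\sum_\omega e^{-\ell(\omega)}\le e^{\Lambda_0(n)+3-\lambda T}.$$

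The last step uses $\lambda T\le P$.

(ii) Comparing $E$ with $E'$. Fix an outcome of $R$ in $E$ with $|R|\le4P$, and choose a normalized witness $x$. Lemma 1 gives $\sum_{k=1}^Kw_k(x)\ge T$. Choose $0\le w'_k\le w_k(x)$ with sum exactly $T$.

The sum of $w'_k$ over the copies in $R'$ has mean $\lambda PT$ and variance at most $\lambda PT\le P^2$. By Chebyshev's inequality, it is at least $S$ with probability at least $3/4$. By Markov's inequality, $|R'|\le4P^2$ with probability at least $3/4$. Hence $E'$ has conditional probability at least $1/2$.

Finally, $\mathbb P\{|R|>4P\}\le e^{(e-1)P-4P}\le e^{-\lambda T}$. Therefore

$$\mathbb P(E)\le2\,\mathbb P(E')+e^{-\lambda T}\le e^{\Lambda_0(n)+4-\lambda T}.$$

Substituting $\gamma=\delta/8$ gives $\Lambda_0(8P^2)\le92160\,m\delta^{-3}\ln(4d)\ln(8mP/\delta)\le\Lambda(P)-4$. □

## 4 Sampling-based Scenario Grouping

### 4.1 Overlapping groups

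Fix $\zeta\in(0,1]$ and $\beta\in(0,1/3)$, and define

$$\Gamma:=2C_0\ln\frac{16\,C_0\,m}{\delta\zeta\epsilon}+4\ln\frac1\beta.$$

**Algorithm 1** Bounding (1) by overlapping random groups.

1. Set $P\leftarrow\Gamma/(\zeta\epsilon)$, $\lambda\leftarrow P/K$ and $M\leftarrow\lceil e^{\Gamma/\zeta}\ln(1/\beta)\rceil$.
2. Draw $M$ independent copies of $R_\lambda$ and solve their group subproblems.
3. Return the largest value $\hat v$ (packing) or the smallest value $\hat v$ (covering), together with a solution $\hat x$ attaining it.

**Theorem 2** *For a packing or covering program as in Section 2.1, let $T=\lceil(1+\zeta)K'\rceil$. With probability at least $1-3\beta$, Algorithm 1 has both of the following properties.*

*(a) Its bound is valid and nearly matches optimal grouping:*

$$v^*\le\hat v\le(1+\delta)v_T\quad\text{(packing)},\qquad\frac{v_T}{1+\delta}\le\hat v\le v^*\quad\text{(covering)}.$$

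*(b) For all but at most $(1+\zeta)K'$ scenarios $k$, some $z^k\in\mathcal X\cap\mathcal F_k$ satisfies*

$$z^k\le\hat x,\ \ c^\top z^k\ge\frac{v^*}{1+\delta}\quad\text{(packing)},\qquad z^k\ge\hat x,\ \ c^\top z^k\le(1+\delta)v^*\quad\text{(covering)}.$$

*Proof:* An optimal solution of (1) satisfies $R_\lambda$ with probability at least $e^{-\lambda K'}=e^{-\Gamma/\zeta}$. It therefore satisfies one of the $M$ groups except with probability at most $\beta$. On this event, $\hat v$ is valid.

The inequality $\ln s\le s$, applied to $s=\Gamma/(2C_0)$, gives

$$\Lambda(P)\le C_0\ln\frac{16\,C_0\,m}{\delta\zeta\epsilon}+\frac\Gamma2=\Gamma-2\ln\frac1\beta.$$

Also $M\le e^{\Gamma/\zeta}/\beta$ and $\lambda T\ge\Gamma/\zeta+\Gamma$. Hence $Me^{\Lambda(P)-\lambda T}\le\beta$.

Apply Theorem 1 to all $M$ groups with $\alpha=v_T$. This completes (a) except with probability $\beta$. If $v_T=0$, the claim is trivial for covering and follows by letting $\alpha\downarrow0$ for packing.

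Apply Theorem 1 again, with $\alpha$ chosen so that $\alpha_\delta=v^*$. When $\hat v$ is valid, $\hat x$ is a candidate. Except with probability $\beta$, at most $T-1$ singleton groups block it. This is (b). □

The value $v_T$ is at least as tight as the optimal-grouping bound at risk level $(1+\zeta)\epsilon$. For fixed $m,\delta,\zeta,\beta$, we have $\Gamma=O\big(\ln(4d)\ln(\epsilon^{-1}\ln(4d))\big)$. The algorithm thus solves quasi-polynomially many subproblems, each with $O(\Gamma/\epsilon)$ scenarios in expectation. Neither quantity depends on $K$.

When all variables are continuous and $\mathcal X$ is an explicit polyhedron, the total running time is quasi-polynomial. With integer variables, the subproblems themselves may be NP-hard.

### 4.2 Disjoint groups

A partition always gives a valid bound and requires only $O(K')$ subproblems. The price is a larger change in the risk level.

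**Theorem 3** *For a packing or covering program as in Section 2.1, assign the scenarios independently and uniformly to $N=2(K'+1)$ groups. If*

$$T\ge N\big(\Lambda(1/\epsilon)+\ln(2/\beta)\big),$$

*then, with probability at least $1-\beta$, at least $K'+1$ of these groups certify $(v_T)_\delta$.*

*Proof:* If $T>K$, then $v_T=\phi(\emptyset)$ and there is nothing to prove. Otherwise, each group has the distribution of the support of $R_\lambda$ for $\lambda=-\ln(1-1/N)\in[1/N,2/N]$, and $1\le\lambda K\le1/\epsilon$. By Theorem 1, each group fails to certify $(v_T)_\delta$ with probability at most $\beta/2$. The case $v_T=0$ is handled as before. By Markov's inequality, more than $N/2$ groups fail with probability at most $\beta$. □

## 5 Limits of Sampling-based Grouping

### 5.1 Both logarithms are necessary

**Theorem 4** *Let $s,t$ be positive integers with $2^s\ge st$, and let $\delta<1/4$. There are a 0-1 packing program and an integer covering program with*

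$$m=1,\qquad d=8s2^t,\qquad T=2^t-1,\qquad K=2^sT,$$

*in each of which $T$ disjoint groups certify a value $\alpha$, while for every $\lambda>0$,*

$$\mathbb P\{R_\lambda\text{ certifies }\alpha_\delta\}\le\frac{35\,\lambda T}{st}.$$

*Proof:* (i) Construction. Choose $g_1,\dots,g_{8s}\in\mathbb F_2^s$ such that every nonzero $w$ has $w^\top g_i=1$ for at least $2s$ indices $i$. Such vectors exist: by Hoeffding's inequality, a random choice fails with probability at most $(2^s-1)e^{-s}<1$.

The variables are indexed by pairs $(i,v)\in\{1,\dots,8s\}\times\mathbb F_2^t$ and have unit objective coefficients. For $V\in\mathbb F_2^{t\times s}$, let $x^V$ be the indicator vector of $\{(i,Vg_i):i\le8s\}$. Let $\mathcal X$ be the downward closure (packing) or upward closure (covering) of these vectors in $\mathbb Z_+^d$.

There is one scenario for each $u\in\mathbb F_2^t\setminus\{0\}$ and $w\in\mathbb F_2^s$. Put $S_{u,w}:=\{(i,v):u^\top v=w^\top g_i\}$. The packing row allows at most $6s$ units inside $S_{u,w}$. The covering row requires at least $2s$ units outside it.

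If $V^\top u=w$, all $8s$ units of $x^V$ lie in $S_{u,w}$. Otherwise, at most $6s$ do. Hence $x^V$ violates exactly the $T$ scenarios $(u,V^\top u)$. For each $u$, the group $\{(u,w):w\in\mathbb F_2^s\}$ certifies $\alpha=6s$ (packing) or $\alpha=10s$ (covering). A group satisfied by some $x^V$ does not certify $\alpha_\delta$, because $c^\top x^V=8s$.

(ii) Second moment. Let $Z$ count the matrices $V$ for which $x^V$ satisfies $R_\lambda$, and put $\sigma:=\lambda T$. Two matrices whose difference has rank $i$ violate $2^{t-i}-1$ common scenarios. Therefore

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{i=0}^{\min\{s,t\}}\pi_i\exp\big(\lambda(2^{t-i}-1)\big),\tag{7}$$

where $\pi_i$ is the fraction of matrices of rank $i$. There are at most $4\cdot2^{i(s-i)}$ possible row spaces, each containing the rows of $2^{it}$ matrices. Thus $\pi_i\le4\cdot2^{-(s-i)(t-i)}$.

First take $\sigma=st/7$. For $i<\min\{s,t\}$, we have $st\le(i+1)^2(s-i)(t-i)$ and $(i+1)^22^{-i}\le9/4$. Hence

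$$\lambda(2^{t-i}-1)\le\sigma2^{-i}\le\tfrac12(s-i)(t-i)\ln2.$$

These terms of (7) sum to at most $4\sum_{j\ge1}2^{-j^2/2}<4.1$. The last term is at most 1 if $i=t$, and at most $e^{\sigma2^{-s}}\le e^{1/7}$ if $i=s$. So (7) is less than 6.

The expression (7) is convex in $\sigma$ and equals 1 at $\sigma=0$. For $\sigma\le st/7$, Chebyshev's inequality now gives $\mathbb P\{Z=0\}\le35\sigma/(st)$. For larger $\sigma$, this bound is trivial. □

Take $\lambda T=st/70$ and let $s,t$ grow with $s\le2^t$. Then $\ln d=\Theta(t)$ and $\ln P=\Theta(s)$, and the failure probability is at least $1/2$. Any inequality of the form (2) must therefore have $\Lambda=\Omega(\ln d\,\ln P)$ in this range.

The same instances show that Theorem 3 is tight. A uniformly random assignment to any number $N\ge2$ of groups has $\lambda\le2/N$. In expectation, at most $70T/(st)$ of its groups certify $\alpha_\delta$. Duplicating the scenarios multiplies $T$ and $K$ by the same factor and preserves this estimate. With $K'+1=\lceil140T/(st)\rceil$ and enough duplicates, the quantile bound misses $\alpha_\delta$ with probability at least $1/2$. Yet $T/(K'+1)=\Omega(\ln d\,\ln(1/\epsilon))$.

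### 5.2 Disjointness and structural assumptions

An efficient rule that outputs disjoint groups cannot be expected to achieve the factor $1+\zeta$ of Theorem 2.

**Proposition 1** *Fix $\kappa>0$ and $\delta\le1$, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. No deterministic polynomial-time algorithm always finds $T/((1-\kappa)\ln d)$ disjoint groups certifying $\alpha_\delta$ when $T$ disjoint groups certify $\alpha$. This holds even for continuous packing with $m=1$.*

*Proof:* Under the stated assumption, the maximum number of disjoint dominating sets in a $d$-vertex graph cannot be approximated within $(1-\kappa)\ln d$ in polynomial time [Feige et al., 2002]. Given a graph, maximize $\sum_jx_j$ over $[0,1]^d$. Scenario $k$ requires the variables in the closed neighborhood of vertex $k$ to sum to at most 0. Then $\phi(G)$ counts the vertices not dominated by $G$. With $\alpha=1/3$, a group certifies either $\alpha$ or $\alpha_\delta$ exactly when it is dominating. □

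**Proposition 2** *An inequality of the form (2) must have:*

*(a) $\Lambda=\Omega(d)$ on some programs with $m=1$ and $P=O(d)$, if packing and covering rows may be mixed;*

*(b) $\Lambda=\Omega(1/\delta)$ on some packing programs with $m=1$ and $d,P=O(1/\delta)$;*

*(c) $\Lambda$ larger than any fixed polynomial in $1/\delta$, $\ln d$, $\ln m$ and $\ln P$ on some 0-1 packing programs.*

*Proof:* Each example has $2D$ scenarios forming $T=D$ pairs. Every pair certifies $\alpha$, while a group containing no complete pair does not certify $\alpha_\delta$. At $\lambda=\ln2$, the failure probability is $(3/4)^D$, which forces $\Lambda\ge D\ln(3/2)$. All objective coefficients equal 1.

For (a), minimize over $\{0,1\}^D$, pair $x_j\le0$ with $x_j\ge1$, and take $\alpha=3D$.

For (b), maximize over binary $x_{j0},x_{j1}$ subject to $x_{j0}+x_{j1}\le1$ for $j\le D$. Pair $x_{j0}\le0$ with $x_{j1}\le0$, and take $\alpha=D-1$ and $\delta=1/D$.

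For (c), we use the local decoding property of Reed–Muller codes. Let $n=2^t$, and index variables by $\mathbb F_2^n\times\mathbb F_2$. Let $\mathcal X$ be the downward closure of the graphs of polynomials $p$ of degree at most $t$. Such a polynomial sums to zero on every affine subspace of dimension $t+1$. Its values at the $D=\sum_{i\le t}\binom ni$ points of Hamming weight at most $t$ can be prescribed freely.

For each such point $z$ and each bit $w$, create a scenario. It has one row for every $(t+1)$-dimensional affine subspace through $z$ and every assignment of bits with sum $w$ to the other $2n-1$ points. The row forbids selecting all of the corresponding variables. The graph of $p$ satisfies this scenario exactly when $p(z)\ne w$.

If $p(z)=w$, a feasible subset of the graph omits a point other than $z$ from every such subspace. By averaging, it omits at least $(2^n-1)/(2n-1)\ge2^n/(2n)$ points. Pair $(z,0)$ with $(z,1)$, and take $\delta=1/(2n)$ and $\alpha=(1-\delta)2^n$. Since $m\le2^{n(t+1)+2n}$, all four quantities in (c) are $O(n^2)$. On the other hand, $D\ge(n/t)^t$ is superpolynomial in $n$. □

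## 6 Conclusion

For packing and covering programs with a fixed number of rows per scenario, the existence of good disjoint groups is enough to make random groups good. With overlap, quasi-polynomially many subproblems recover the optimal-grouping bound up to arbitrarily small fixed losses in value and risk. For uniformly random partitions and a small fixed loss in value, the worst-case loss in risk is of order $\log d\,\log(1/\epsilon)$.

Three questions remain open: (i) whether Theorem 1 extends to covering variables with upper bounds; (ii) what the exact dependence on $m$ and $\delta$ is; and (iii) whether an efficient nonuniform partition can remove the factor $\log(1/\epsilon)$.
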